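# How Much Pretraining Error Does a Quantile Regression Adapter Inherit? Sharp Limits under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile regression adapter freezes a pretrained linear model and learns an $s$-sparse correction by $\ell_1$-penalized pinball regression. Its existing guarantee charges $ds\eta$ for a pretraining error of Euclidean size $\eta$ in dimension $d$. We determine the true charge in Euclidean loss. We assume standard Gaussian covariates, a fixed quantile level, and small pretraining and sampling errors. The noise has conditional density at most $K$, and its distribution function grows at least linearly near the quantile. Put $\Gamma=\min\{K,1/\eta\}$.

At the usual penalty level, the adapter pays $\eta\Gamma^{1/3}$, which is $\eta^{2/3}$ without a density bound. At the median this is attained by heteroscedastic Gaussian noise on which the least-squares adapter pays only $\eta$. For $n\le d/2$ samples we find the minimax rate up to constants, and it pays at most $\eta\sqrt{\log(e\Gamma)}$. Yet for $d\ge2s^2$ and $K$ above a constant, no statistical query algorithm with $q$ queries and sample parameter below $cs^2/\log^2q$ improves on $\eta\Gamma^{1/3}$. With $s^2\,\mathrm{poly}(1/\eta)\log d$ samples, a polynomial-time algorithm pays $\eta\log(1/\eta)$.

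## 1 Introduction

A frozen pretrained model brings its own estimation error into every downstream task. This error is usually spread over all coordinates, so a sparse adapter trained on a small sample cannot remove it. One may still hope that adaptation does not make it worse.

*A Provable Quantile Regression Adapter via Transfer Learning* (Anonymous), which we call the source paper, studies this issue for risk-sensitive tasks. Its estimator, QAdapter, fits an $\ell_1$-penalized correction under the pinball loss. Its Theorem 3.5 bounds the $\ell_1$ error, and hence the Euclidean error, by
$$O\big(\max\{s\sqrt{\log d/n},\ ds\eta\}\big),$$
where $\eta$ is the Euclidean error of the pretrained parameter. The natural guess is that in Euclidean loss $ds\eta$ can be replaced by $\eta$. One would not expect this to need an upper bound on the noise density, since noise concentrated near the quantile ordinarily makes estimation easier. We therefore ask:

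*How much of the pretraining error must a quantile regression adapter inherit?*

The guess is false, and the answer depends on the computation allowed. Our results assume standard Gaussian covariates and Assumptions 3.1 and 3.2 below. With $\Gamma=\min\{K,1/\eta\}$ for a density bound $K$, they are as follows.

- **The adapter.** QAdapter inherits $O(\eta\Gamma^{1/3})$, with no factor of $d$ or $s$ (Theorem 3.3). For $d>n$ and large $K$, this is sharp at every penalty level $\lambda\ge C\sqrt{\log d/n}$, already for one shifted coordinate (Theorem 4.1).
- **All estimators.** For $d\ge2n$ we determine the minimax rate, including its logarithms. Some amplification is unavoidable, but the factor is at most of order $\sqrt{\log(e\Gamma)}$ (Theorem 3.4).
- **Efficient estimators.** For $d\ge2s^2$ and large $K$, the cube root is optimal among statistical query algorithms with $q$ queries and sample parameter below $cs^2/\log^2q$ (Theorem 3.6). The threshold $s^2$ is correct up to logarithms and a power of $1/\eta$ (Theorem 3.7).

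### 1.1 Related Work

**Transfer with a sparse correction.** Bastani (2021) analyzes the least-squares adapter. Zhang & Zhu (2022) and Jin et al. (2023) study quantile transfer with access to source data. After subtracting the pretrained model, our parameter is sparse plus dense, as in Chernozhukov et al. (2017).

**Misspecified quantile regression.** Belloni & Chernozhukov (2011) developed the theory of $\ell_1$-penalized quantile regression. Belloni et al. (2019) allow an approximation error and treat the density bounds as constants. The usual comparison of pinball risks would give $\eta\Gamma^{1/2}$ here. Angrist et al. (2006) showed that misspecified quantile regression is a density-weighted projection. That weighting is the mechanism behind our example, and we determine its worst-case effect.

**Depth and computational barriers.** Our minimax estimator modifies regression depth (Rousseeuw & Hubert, 1999; Gao, 2020). The closest work is Diakonikolas et al. (2026), from which we borrow the use of large covariates to gain a logarithmic factor. They consider contaminated responses. Our model is correctly specified, and the difficulty comes from a part of the parameter that cannot be learned. Amortila et al. (2024) also limit the effect of misspecification by comparing predictors only where they disagree.

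Our query lower bound uses the framework of Feldman et al. (2017) and the moment-matching method of Diakonikolas et al. (2017; 2019). Our efficient algorithm borrows online gradient steps and low-dimensional search from halfspace learning (Diakonikolas et al., 2020; 2021).

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|M\|_{\max}$ for the largest absolute entry of a matrix. The standard normal density and distribution function are $\phi$ and $\Phi$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the quantile level $\tau$. Unnumbered constants may change between lines.

## 2 Algorithm Development

### 2.1 Problem Setting

We observe $n$ independent copies of $(x,y)$, where
$$y=x^\top\theta^\star+\epsilon,\qquad P(\epsilon\le0\mid x)=\tau .$$
The target parameter is $\theta^\star=\theta^\star_{\rm s}+\delta^\star$, and the pretrained parameter is $\widehat\theta_{\rm s}=\theta^\star_{\rm s}+\nu$. We regard $\widehat\theta_{\rm s}$ as fixed, which covers pretraining on independent data. Replacing $y$ by $y-x^\top\widehat\theta_{\rm s}$, we assume from now on that
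$$\widehat\theta_{\rm s}=0,\qquad\theta^\star=\delta^\star-\nu .$$
With $\rho_\tau(e)=e(\tau-\mathbf 1\{e\le0\})$, QAdapter is
$$\widehat\delta_\lambda\in\arg\min_\delta\ \frac1n\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\delta)+\lambda\|\delta\|_1 .$$
LAdapter uses the squared loss instead.

### 2.2 The Tail-Depth Adapter

Consider the comparison of $\delta^\star$ with $\delta^\star+h$. On points where $|x^\top h|<|x^\top\nu|$, the pretraining error can make the data favor the wrong candidate. These points are few, but the pinball loss weights them heavily if their noise is small. We therefore compare two candidates only where their predictions are far apart.

Let $\mathcal H$ be a set of $s$-sparse vectors, and let $L\ge1$ and $b>0$. For distinct $\delta,\tilde\delta\in\mathcal H$, put $v=(\delta-\tilde\delta)/\|\delta-\tilde\delta\|$ and
$$\widehat\Psi(\delta,\tilde\delta)=\frac1n\sum_{i=1}^n\mathbf 1\{x_i^\top v\ge L\}\big(\mathbf 1\{y_i\le x_i^\top\delta-b\}-\tau\big).$$
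A positive value is evidence that $\delta$ overshoots in direction $v$. The *tail-depth adapter* minimizes $\sup_{\tilde\delta}\widehat\Psi(\delta,\tilde\delta)$ over $\mathcal H$, up to additive error $1/n$.

## 3 Theoretical Analysis: Limits of Linear Adapters

**Assumption 3.1 (Data).** *We have $x\sim N(0,I_d)$ with $d\ge2$. The conditional density of $\epsilon$ exists and is at most $K\in[1,\infty]$. The function $g_x(a)=P(\epsilon\le a\mid x)-\tau$ satisfies $g_x(0)=0$ and*
$$|g_x(a)|\ge\underline f\min\{|a|,1\},\qquad\underline f=\min\{\tau,1-\tau\}/8 .$$

The last condition holds if the density is at least $\underline f$ on $[-1,1]$. The source paper asks for a positive lower bound at every response value, which cannot hold on the whole line, so we use this local version. We impose no smoothness. The value of $\underline f$ only sets the scale of the noise.

Write
$$r_n=\sqrt{\frac{s\log(ed/s)}n},\qquad\Gamma=\min\{K,1/\eta\},\qquad B=\eta\sqrt{\log(e\Gamma)} .$$

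**Assumption 3.2 (Transferability).** *We have $\|\delta^\star\|_0\le s$ and $\|\nu\|\le\eta$, where $1\le s\le d$ and $\eta>0$. Both $\eta$ and $r_n$ are at most a sufficiently small constant $c_0$.*

An *instance* is a distribution satisfying both assumptions. We measure error by $\|\widehat\theta-\theta^\star\|$, which equals the root mean squared prediction error. Assumption 3.1 gives
$$\mathbb E_x\big|P(y\le x^\top\theta\mid x)-\tau\big|\ge c\min\{1,\|\theta-\theta^\star\|\},$$
so our lower bounds also apply to conditional miscoverage.

**Theorem 3.3 (Rate of QAdapter).** *If $C\sqrt{\log d/n}\le\lambda\le c_0/\sqrt s$, then on every instance, with probability at least $1-1/d$,*
$$\|\widehat\delta_\lambda-\theta^\star\|\le C\big(\lambda\sqrt s+\eta\,\Gamma^{1/3}\big).$$

The tuning $\lambda\asymp\sqrt{\log d/n}$ needs no knowledge of $\eta$ or $K$. The inherited error is $O(\eta)$ for bounded $K$ and $O(\eta^{2/3})$ for $K=\infty$. Section 4 shows that the exponent is exact. Other estimators can do much better.

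**Theorem 3.4 (Minimax Rate).** *Let*
$$\mathfrak r=r_n+\eta+\frac{B}{\sqrt{\log(e+B/r_n)}} .$$

*(a) The tail-depth adapter, tuned using $s,\eta,K$, has error at most $C\mathfrak r$ on every instance with probability at least $1-(s/(ed))^s$.*

*(b) If $d\ge2n$, then every estimator has error at least $c\mathfrak r$ with probability at least $1/2$ on some instance.*

For example, if $K=\infty$ and $r_n\asymp\eta$, the rate is $\eta\sqrt{\log(1/\eta)/\log\log(1/\eta)}$. Thus no estimator attains $r_n+\eta$. The estimator in (a) searches over all sparse supports, and we next ask whether this search is needed.

**Definition 3.5 (Statistical Queries).** *Given $\varphi:\mathbb R^d\times\mathbb R\to[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(m)$ returns any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$. A statistical query algorithm accesses the distribution only through this oracle. It may be adaptive and randomized.*

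The parameter $m$ plays the role of the sample size.

**Theorem 3.6 (Query Lower Bound).** *Let $K\ge C$, $d\ge2s^2$, $q\ge2$ and $1\le m\le cs^2/\log^2q$. For every algorithm making at most $q$ queries, there are an instance and a valid $\mathrm{VSTAT}(m)$ oracle on which its error is at least $c\eta\Gamma^{1/3}$ with probability at least $1/2$.*

To see the gap, take $K=\infty$, $\eta=s^{-1/4}$, $d=2s^2$ and $m=n\asymp s^{3/2}\log s$. The minimax error is $s^{-1/4+o(1)}$. QAdapter achieves $O(s^{-1/6})$, and improving on this order takes $\exp(s^{1/4-o(1)})$ queries. The barrier disappears at a quadratic sample size.

**Theorem 3.7 (Efficient Estimation above the Threshold).** *Suppose $n\ge s^2\eta^{-11}\log d$. Given $s$ and $\eta$, an algorithm running in time polynomial in $n$ and $d$ returns an $s$-sparse vector with error at most $C\eta\log(1/\eta)$, with probability at least $1-2/d$. This holds on every instance, including when $K=\infty$.*

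The algorithm rests on a dichotomy. Either the gradient of a convex loss points toward the truth, or the error vector has unusually low variance among points with small residuals. Such directions lie near a subspace of dimension $O(\log(1/\eta))$, which can be found from second moments. The power $\eta^{-11}$ is not optimized.

## 4 Example

**Is the quantile adapter safer than the Lasso adapter under heteroscedastic noise?** The simulations in the source paper favor QAdapter. With an imperfect pretrained model, the comparison can reverse by a polynomial factor.

**Theorem 4.1 (Smaller Noise Can Hurt).** *Let $\tau=1/2$, $d>n$ and $K\ge C$. There is an instance with a $1$-sparse $\delta^\star$ and $\epsilon\mid x\sim N(0,\sigma(x)^2)$, where $0<\sigma(x)\le1$, on which the following hold with probability at least $1-1/d$.*

*(a) For every $\lambda\ge C\sqrt{\log d/n}$, QAdapter returns zero and has error at least $c\eta\Gamma^{1/3}$.*

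*(b) LAdapter with a suitable $\lambda\asymp\sqrt{\log d/n}$ has error at most $\eta+C\sqrt{\log d/n}$.*

*Part (a) also holds at every other $\tau$, with non-Gaussian noise.*

The example starts from standard normal noise and only reduces its scale on one region. It also explains the exponent. A shift of size $t$ produces a score of order $t$. The pretraining error can reverse the sign of the signal on a slab of width $\eta/t$, where the shifted covariate has first absolute moment of order $(\eta/t)^2$. Sharpening the noise there produces an opposing score of order $\Gamma\eta(\eta/t)^2$. The two scores cancel when $t\asymp\eta\Gamma^{1/3}$.

## 5 Conclusion

Under Gaussian design, the term $ds\eta$ in the source guarantee improves to $\eta\Gamma^{1/3}$ in Euclidean loss. This is sharp for QAdapter at its usual tuning, and for statistical query algorithms below the quadratic threshold. Unrestricted estimators lose only a logarithmic factor.

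Three questions remain open. Theorem 4.1 does not cover smaller penalties. Theorem 3.6 does not cover algorithms outside the query model. Other covariate distributions may have different exponents.

## References

Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

Angrist, J., Chernozhukov, V., and Fernández-Val, I. Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica*, 2006.

Anonymous. A provable quantile regression adapter via transfer learning. Manuscript under double-blind review.

Bastani, H. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 2021.

Belloni, A. and Chernozhukov, V. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 2011.

Belloni, A., Chernozhukov, V., and Kato, K. Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *JASA*, 2019.

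Chernozhukov, V., Hansen, C., and Liao, Y. A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics*, 2017.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A., and Xie, D. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C., and Zarifis, N. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.

Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

Diakonikolas, I., Kong, W., and Stewart, A. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.

Diakonikolas, I., Kontonis, V., Tzamos, C., and Zarifis, N. Learning halfspaces with Tsybakov noise. Preprint, 2020.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

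Gao, C. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

Jin, J., Yan, J., and Chen, K. Transfer learning with quantile regression. Preprint, 2023.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Rousseeuw, P. J. and Hubert, M. Regression depth. *JASA*, 1999.

Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press, 2019.

Zhang, Y. and Zhu, Z. Transfer learning for high-dimensional quantile regression via convolution smoothing. arXiv:2212.00428, 2022.

## A Proofs

Section A.1 collects notation and a reduction, and Section A.2 proves the lemmas. The remaining sections prove the theorems. The constant $c_0$ is chosen after all other constants.

### A.1 Preliminaries

The function $g_x$ is nondecreasing, and
$$|g_x(a)|\le\min\{1,K|a|\}\le\Gamma(\eta+|a|).\tag{1}$$
Define
$$\mathcal R(h)=\mathbb E\big[\rho_\tau(y-x^\top(\delta^\star+h))-\rho_\tau(y-x^\top\delta^\star)\big],$$
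and let $\widehat{\mathcal R}$ be its empirical version. Then $\mathcal R$ is convex and $\nabla\mathcal R(h)=\mathbb E[x\,g_x(x^\top h+x^\top\nu)]$.

**Reduction to the median.** All our hard instances have $\|\theta^\star\|\le1$. Take such an instance at level $1/2$, and let $\tau_0=\min\{\tau,1-\tau\}$. Keep $y$ with probability $2\tau_0$. Otherwise replace it by $\operatorname{sgn}(1/2-\tau)(\|x\|+2+U)$, with $U$ uniform on $[0,1]$.

The new $\tau$-quantile is $x^\top\theta^\star$. The density is still at most $K$, and $g_x$ is multiplied by $2\tau_0$ on $[-1,1]$. So we obtain an instance at level $\tau$. The transformation does not depend on the instance, and it turns a query about the new distribution into a query about the old one with the same mean. It therefore suffices to prove Theorems 3.4(b) and 3.6 at $\tau=1/2$.

**Two-direction instances.** For orthogonal unit vectors $v,w$, with $v$ sparse, we will take
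$$\delta^\star=tv,\quad\nu=-\eta w,\quad u=x^\top v,\quad z=x^\top w,\quad\mu=x^\top\theta^\star=tu+\eta z.\tag{2}$$
The law of $y$ will depend on $x$ only through $(u,z)$. We denote the joint law by $P_{v,w}$. We will use the identity $\mathbb E[H_j(z)H_k(\tilde z)]=\omega^k\mathbf 1\{j=k\}$ for normalized Hermite polynomials and jointly Gaussian standard variables with correlation $\omega$.

### A.2 Technical Lemmas

**Lemma A.1 (Radial Slope).** *If $2\eta\le t=\|h\|\le1$, then $\langle\nabla\mathcal R(h),h\rangle\ge ct^2-C\Gamma\eta^3/t$.*

*Proof.* Write $x^\top h=tu$ and $x^\top\nu=\eta_1u+\eta_2z$, with $u,z$ independent standard normal, $|\eta_1|\le\eta$ and $0\le\eta_2\le\eta$. We must bound $\mathbb E[tu\,g_x(a)]$, where $a=(t+\eta_1)u+\eta_2z$ and $t+\eta_1\ge t/2$.

On $\{u\ge1,z\ge0\}$ the integrand is at least $\underline ft^2/2$. It is negative only if $ua<0$, which forces $|u|\le2\eta|z|/t$ and $|a|\le\eta|z|$. Using (1) and $\mathbb E[|u|\mathbf 1\{|u|\le r\}]\le r^2$, the negative part has expectation at most
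$$t\,\mathbb E\big[\Gamma\eta(1+|z|)(2\eta|z|/t)^2\big]\le C\Gamma\eta^3/t.\qquad\square$$

**Lemma A.2 (Empirical Error).** *Fix $t>0$ and $\lambda\ge C\sqrt{\log d/n}$. With probability at least $1-1/d$, we have $|\widehat{\mathcal R}(h)-\mathcal R(h)|\le\lambda\|h\|_1/4$ whenever $t/2\le\|h\|\le t$.*

*Proof.* Let $Z_T=\sup_{\|h\|_1\le T}|\widehat{\mathcal R}(h)-\mathcal R(h)|$. Each summand is a $1$-Lipschitz function of $x_i^\top h$ that vanishes at zero. Symmetrization and contraction each cost a factor of two inside a convex increasing function (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Hence, for $a>0$ and $G\sim N(0,I_d)$,
$$\mathbb Ee^{aZ_T}\le\mathbb Ee^{4aT\|G\|_\infty/\sqrt n}\le2d\,e^{8a^2T^2/n}.$$
Thus $P(Z_T>\lambda T/8)\le2de^{-cn\lambda^2}$. Since $t/2\le\|h\|_1\le t\sqrt d$, a union bound over $O(\log d)$ dyadic values of $T$ finishes the proof. $\square$

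**Lemma A.3 (Tail Depth).** *Let Assumption 3.1 hold, and suppose some $\delta^\circ\in\mathcal H$ has $\|\delta^\circ-\theta^\star\|\le\eta\le c$. Let $1\le L^2\le\log(e\Gamma)$, $r\ge r_n$ and $e^{L^2}r\le c$. For a large constant $C_1$, the tail-depth adapter with $b=C_1B$ has error at most $C(B/L+e^{L^2}r)$ with probability at least $1-e^{-nr^2}$.*

*Proof.* Put $\xi=x^\top(\delta^\circ-\theta^\star)$ and $A_v=\{x^\top v\ge L\}$. We first show that for every unit vector $v$ and every $a\in[b,1]$,
$$\mathbb E[g_x(\xi+a)\mid A_v]\ge\underline fa/8,\qquad\mathbb E[g_x(\xi-a)\mid A_v]\le-\underline fa/8.\tag{3}$$

Decompose $\xi$ along $v$ and its orthogonal complement. Since $P(x^\top v\ge L+k\mid A_v)\le e^{-k^2/2}$ for $k\ge0$, we get
$$P\big(|\xi|\ge\eta(L+2k)\mid A_v\big)\le3e^{-k^2/2}.$$
We have $a\ge C_1B\ge4\eta L$. It follows that $\mathbb E[\xi^2\mid A_v]\le Ca^2$ and
$$p:=P(|\xi|\ge a/2\mid A_v)\le3(e\Gamma)^{-C_1^2/128}.$$
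If $|\xi|<a/2$, then $g_x(\xi+a)\ge\underline fa/2$. Otherwise $g_x(\xi+a)\ge g_x(\xi)\ge-\Gamma(\eta+|\xi|)$. By Cauchy–Schwarz, the first expectation in (3) is at least $(1-p)\underline fa/2-C\Gamma a\sqrt p$. For large $C_1$ this proves the first inequality. The second is symmetric.

Let $\Psi=\mathbb E\widehat\Psi$. The events in its definition are intersections of at most two halfspaces with $O(s)$-sparse normal vectors, so their VC dimension is $O(s\log(ed/s))$. The VC and bounded-differences inequalities give $\sup|\widehat\Psi-\Psi|\le Cr$ with probability at least $1-e^{-nr^2}$.

By (3), $\Psi(\delta^\circ,\tilde\delta)\le0$ for all $\tilde\delta$. So the output $\widehat\delta$, if different from $\delta^\circ$, satisfies $\Psi(\widehat\delta,\delta^\circ)\le Cr$. Write $\widehat\delta-\delta^\circ=tv$ with $\|v\|=1$. If $tL\ge2b$, monotonicity and (3) with $a=\min\{tL/2,1\}$ give
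$$\Psi(\widehat\delta,\delta^\circ)=\mathbb E\big[\mathbf 1_{A_v}\,g_x(\xi+t\,x^\top v-b)\big]\ge ce^{-L^2}\min\{tL,1\}.$$
Since $e^{L^2}r$ is small, $t\le2b/L+Ce^{L^2}r$ in every case. Finally, the error is at most $t+\eta$, and $\eta\le B/L$. $\square$

**Lemma A.4 (The Opposing Region).** *There is $c_1>0$ such that the following holds if $\Gamma\ge C$. In (2), take $t=c_1\eta\Gamma^{1/3}$ and define*
$$\mathcal U=\{|u|\le\eta/t,\ 2\le|z|\le3,\ uz<0\},\qquad a_0=\mathbb E[|u|\mathbf 1_{\mathcal U}].$$
*Then $\eta\le t\le\eta^{2/3}$, $\mathbb E[u\mathbf 1_{\mathcal U}]=0$ and $t/a_0\le\Gamma\eta/1000$. On $\mathcal U$ we have $\eta\le|\mu|\le3\eta$ and $\operatorname{sgn}\mu=-\operatorname{sgn}u$.*

*Proof.* Take $c_1\le1$ and $\Gamma\ge c_1^{-3}$, so that $\eta\le t\le\eta^{2/3}$. Then $a_0\ge c(\eta/t)^2$, so $t/a_0\le Cc_1^3\Gamma\eta$. Choose $c_1$ small. The other claims follow from the definition of $\mathcal U$ and its symmetry under $(u,z)\mapsto(-u,-z)$. $\square$

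The next lemma lets us add a peak to a density without moving its median. Fix $0<W\le1$, and let $\operatorname{cl}$ denote clipping to $[-1,1]$. Define
$$\ell(y)=\tfrac18e^{-(|y|-2)_+/2},\qquad\zeta_1(y)=\operatorname{sgn}(y)\mathbf 1\{|y|>2\},\qquad\zeta_2(y)=\tfrac4W\mathbf 1\{|y|\le W\}-2|\zeta_1(y)| .$$
For $|\mu|\le1$, set
$$p_{\mu,\alpha}=\ell\cdot\Big[1+\big(\mu/2+2\alpha\operatorname{cl}(\mu/W)\big)\zeta_1+\alpha\zeta_2\Big].\tag{4}$$
For $\mu>1$, let $p_{\mu,\alpha}$ equal $1/8$ on $[-1,1]\cup[\mu-1,\mu+1]$. Spread its remaining mass uniformly on each of $[-2,-1)$ and $(\mu+1,\mu+2]$, so that each side of $\mu$ has mass $1/2$. For $\mu<-1$, set $p_{\mu,\alpha}(y)=p_{-\mu,\alpha}(-y)$.

**Lemma A.5 (Median-Preserving Peaks).** *Suppose $|\alpha|\le1/16$ and $\alpha\ge-W/8$. Then $p_{\mu,\alpha}$ is a density with median $\mu$. It is at least $1/16$ on $[\mu-1,\mu+1]$ and at most $3/8+|\alpha|/(2W)$ everywhere. It is at least $\ell/4$ when $|\mu|\le1$, and at most $3e^{|\mu|/2}\ell$ when $|\mu|>1$.*

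*Proof.* For $|\mu|>1$, the density is at most $3/8$ and is supported on $|y|\le|\mu|+2$, so the claims follow from its definition.

Let $|\mu|\le1$. The functions $\ell,\ell\zeta_1,\ell\zeta_2$ have integrals $1,0,0$. Their integrals up to $\mu$ are
$$\tfrac12+\tfrac\mu8,\qquad-\tfrac14,\qquad\tfrac12\operatorname{cl}(\mu/W).$$
Substitution in (4) gives total mass one and median $\mu$. The bracket in (4) equals $1+4\alpha/W\ge1/2$ on $[-W,W]$. It equals $1$ on the rest of $[-2,2]$ and lies in $[1/4,7/4]$ outside. The bounds follow. $\square$

For the last lemma, put $b_0=5\eta\sqrt{\log(1/\eta)}$ and define
$$J_\delta=\{|y-x^\top\delta|\le b_0\},\qquad S(\delta)=\mathbb E\Big[x\big(\mathbf 1\{y\le x^\top\delta+b_0\}+\mathbf 1\{y\le x^\top\delta-b_0\}-2\tau\big)\Big].$$
Note that $\|S(\delta)\|\le2$.

**Lemma A.6 (Band Inequality).** *If $h=\delta-\delta^\star$ and $4b_0\le\|h\|\le1$, then*
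$$\langle S(\delta),h\rangle\ge\mathbb E\big[(|x^\top h|-4b_0)\mathbf 1_{J_\delta}\big]+\underline f\|h\|^2/8 .$$

*Proof.* Put $a=x^\top h$ and $g_\pm=g_x(a+x^\top\nu\pm b_0)$. Then $P(J_\delta\mid x)=g_+-g_-$, and we must bound the mean of
$$\Delta=a(g_++g_-)-(|a|-4b_0)(g_+-g_-).$$
Suppose $|x^\top\nu|\le b_0$ and $a\ge0$, so that $g_+\ge0$.

- If $a\le2b_0$, then $\Delta=2ag_++(4b_0-2a)(g_+-g_-)\ge0$.
- If $a>2b_0$, then $\Delta\ge2ag_-\ge2\underline fa\min\{a-2b_0,1\}$.

Negative $a$ is symmetric. So on $\{|x^\top\nu|\le b_0\}$ we have $\Delta\ge0$, and $\Delta\ge\underline f\|h\|^2$ if also $|a|\ge\|h\|$. The event $\{|x^\top\nu|>b_0\}$ has probability at most $\eta^{12}$, and $\Delta\ge-3|a|$ always. Therefore
$$\mathbb E\Delta\ge(1/4-\eta^{12})\underline f\|h\|^2-3\eta^6\|h\|\ge\underline f\|h\|^2/8.\qquad\square$$

### A.3 Proof of Theorem 3.3

Let $t=C(\lambda\sqrt s+\eta\Gamma^{1/3})\le1$, and work on the event of Lemma A.2. Suppose $\widehat h=\widehat\delta_\lambda-\delta^\star$ has norm at least $t$, and put $h=t\widehat h/\|\widehat h\|$.

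The penalized objective is convex and minimized at $\widehat h$, so it is nonincreasing along the segment from $0$ to $\widehat h$. We compare $h$ with $h/2$, because comparing with $0$ would lose the cube root. With $\mathbb S=\operatorname{supp}\delta^\star$,
$$\widehat{\mathcal R}(h)-\widehat{\mathcal R}(h/2)\le\lambda\big(\|\delta^\star+h/2\|_1-\|\delta^\star+h\|_1\big)\le\lambda\|h_{\mathbb S}\|_1-\tfrac\lambda2\|h\|_1 .$$
The two empirical errors total at most $3\lambda\|h\|_1/8$. Hence $\mathcal R(h)-\mathcal R(h/2)\le\lambda\sqrt s\,t$.

On the other hand, convexity and Lemma A.1 give
$$\mathcal R(h)-\mathcal R(h/2)\ge\langle\nabla\mathcal R(h/2),h/2\rangle\ge ct^2-C\Gamma\eta^3/t .$$
These bounds conflict when the constant in $t$ is large. So $\|\widehat h\|<t$, and the error is at most $t+\eta$. $\square$

### A.4 Proof of Theorem 3.4

**Upper bound.** Apply Lemma A.3 to the set of all $s$-sparse vectors, with $r=r_n$ and
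$$L^2=\min\{\log(e\Gamma),\ 1+\tfrac12\log_+(B/r_n)\}.$$
Then $B/L\le C\mathfrak r$ and $e^{L^2}r_n\le e\max\{r_n,\sqrt{Br_n}\}\le C\mathfrak r$.

**The first two terms of the lower bound.** We use Fano's inequality in the following form. Suppose $M\ge16$ laws each have KL divergence at most $\frac14\log M$ from a common law. Then every test among them has average error at least $1/2$.

The ratio $d/s\ge r_n^{-2}$ is large. By the sparse Varshamov–Gilbert bound, the first $\lfloor d/2\rfloor$ coordinates support a $1/2$-separated set $\mathcal V$ of $s$-sparse unit vectors with $\log|\mathcal V|\ge cnr_n^2\ge8$.

With standard normal noise, the sample law at $\theta^\star$ has divergence $n\|\theta^\star\|^2/2$ from the law at zero. Taking $\theta^\star\in cr_n\mathcal V$ gives the lower bound $cr_n$. Now take $\delta^\star=0$, and let $\nu/(c\eta)$ range over a $1/2$-separated subset of the unit sphere of size $e^{cd}$. Since $d\ge n$, this gives the lower bound $c\eta$.

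**The third term.** We may assume that $\Gamma$ exceeds a large constant and that $r_n\ge\eta^{3/2}$, since otherwise this term is $O(\eta)$. For a large constant $C_2$, set
$$\Lambda=\tfrac1{10}\sqrt{\log\Gamma}\ge1,\qquad W=\frac{\eta\Lambda}2,\qquad L^2=C_2\log(e+B/r_n),\qquad t=\frac W{6L}.$$
Then $t$ has the order of the third term.

*Step 1: construction.* Let $I_1=[\Lambda,2\Lambda]$ and $I_2=[4\Lambda,5\Lambda]$. Put $\pi_j=P(|z|\in I_j)$ and $m_j=\mathbb E[|z|\mid|z|\in I_j]$, so that $m_2\ge2m_1$. Define the odd function
$$\psi(z)=\frac{\operatorname{sgn}z}{m_2-m_1}\Big(\frac{m_1}{\pi_2}\mathbf 1\{|z|\in I_2\}-\frac{m_2}{\pi_1}\mathbf 1\{|z|\in I_1\}\Big).$$
It satisfies
$$\mathbb E[\psi\operatorname{sgn}z]=-1,\qquad\mathbb E[z\psi]=0,\qquad\bar\psi:=\mathbb E|\psi|\le3,\qquad\|\psi\|_\infty\le Ce^{25\Lambda^2/2}=C\Gamma^{1/8}.$$
Use the notation (2). For $|u|>L$ set $\alpha(u,z)=0$. For $|u|\le L$ set
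$$k(u)=u-L\bar\psi\,\mathbb E_z\operatorname{cl}(\mu/W),\qquad\alpha(u,z)=\frac t4\Big[k(u)\psi(z)+L\big(|\psi(z)|-\bar\psi\big)\Big].$$

The quantity $\mathbb E_z\operatorname{cl}(\mu/W)$ has the sign of $u$ and modulus at most $t|u|/W=|u|/(6L)$. Thus $|k(u)|\le L$, and
$$-W/8\le\alpha\le CW\Gamma^{1/8}.$$
For small $\eta$ and large $\Gamma$, Lemma A.5 shows that the conditional density $p_{\mu,\alpha(u,z)}$ defines an instance.

*Step 2: averaging over $z$ hides the shift.* Let $Q=N(0,I_d)\otimes\ell$, and write $dP_{v,w}/dQ=1+F(u,z,y)$. Norms in this step are in $L^2(Q)$. By (4),
$$F=\beta\zeta_1+\alpha\zeta_2+F_1,\qquad\beta=\mu/2+2\alpha\operatorname{cl}(\mu/W),$$
where $F_1$ vanishes on $\{|\mu|\le1\}$. We have $\int\zeta_2^2\ell\le6/W$, $\alpha^2/W\le CW\Gamma^{1/4}\le\sqrt\eta$ and $\operatorname{Var}\mu\le CB^2$. With Lemma A.5, these give
$$\|F_1\|^2\le C\,\mathbb E[e^{|\mu|}\mathbf 1\{|\mu|>1\}]\le\eta^4,\qquad\|F\|^2\le1/8 .$$

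By construction $\mathbb E_z\alpha=\mathbb E_z[z\alpha]=0$. If $|u|\le L$ and $|z|\ge\Lambda$, then $\operatorname{cl}(\mu/W)=\operatorname{sgn}z$. So for $|u|\le L$,
$$2\,\mathbb E_z[\alpha\operatorname{cl}(\mu/W)]=\frac t2\Big[-k(u)-L\bar\psi\,\mathbb E_z\operatorname{cl}(\mu/W)\Big]=-\frac{tu}2 .$$
Hence $\mathbb E_z\beta=\frac12tu\mathbf 1\{|u|>L\}$. Also $|\mathbb E_z[z\beta]|\le\eta/2+2\mathbb E_z|z\alpha|\le C\eta\Lambda^2$.

Let $\gamma_j=\|\mathbb E_z[FH_j(z)]\|^2$. We have shown that
$$\gamma_0\le Ct^2e^{-L^2/4}+2\eta^4,\qquad\gamma_1\le C\eta^2\Lambda^4,\qquad\sum_j\gamma_j\le1/8 .$$
Now $t^2e^{-L^2/4}\le e^{2-C_2/4}r_n^2$ and $\eta^3\le r_n^2$. Taking $C_2$ large and $c_0$ small gives
$$n(\gamma_0+\gamma_1^2)\le\tfrac18\log|\mathcal V|.\tag{5}$$

*Step 3: hiding the direction of $z$.* Let $w$ have independent uniform entries $\pm N^{-1/2}$ on the last $N=\lceil d/2\rceil\ge n$ coordinates. For $v\in\mathcal V$, put $\bar P_v=\mathbb E_wP_{v,w}^{\otimes n}$. Let $\omega=\langle w,\tilde w\rangle$ for an independent copy $\tilde w$. The Hermite identity gives
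$$1+\chi^2(\bar P_v\|Q^{\otimes n})=\mathbb E\Big(1+\sum_j\gamma_j\omega^j\Big)^n\le e^{n\gamma_0}\,\mathbb Ee^{n\gamma_1\omega+n\omega^2/8}.$$
We have $\mathbb Ee^{a\omega}\le e^{a^2/(2N)}$ for all $a$, and $\mathbb Ee^{N\omega^2/4}\le\sqrt2$. By Cauchy–Schwarz and (5),
$$\mathrm{KL}(\bar P_v\|Q^{\otimes n})\le\log(1+\chi^2)\le n(\gamma_0+\gamma_1^2)+1\le\tfrac14\log|\mathcal V| .$$
An estimate with error below $t/4$ identifies $v$ from its first $\lfloor d/2\rfloor$ coordinates. By Fano's inequality, it fails with probability at least $1/2$ for some $(v,w)$. $\square$

### A.5 Proof of Theorem 3.6

*Step 1: an instance with $\mathbb E[u\mid y]=0$.* Take $t,\mathcal U,a_0$ from Lemma A.4, and let $W=\eta$. The function $D(y)=\mathbb E[u\,p_{\mu,0}(y)]$ is odd and vanishes on $[-1,1]$.

If (4) applied for all $\mu$, then $D$ would equal $t\ell\zeta_1/2$. Since $P(|\mu|>1)\le2e^{-1/(4t^2)}$ and $t\le\eta^{2/3}$, Lemma A.5 and Cauchy–Schwarz give $|D-t\ell\zeta_1/2|\le\eta^2\ell$. Put
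$$\beta_0=\int_1^\infty D,\qquad D_0=D-4\beta_0\ell\zeta_1 .$$
Then $|\beta_0-t/8|\le3\eta^2/8$, so $0<\beta_0\le t/4$ and $|D_0|\le3\eta^2\ell$. The function $D_0$ vanishes on $[-1,1]$ and integrates to zero on each side of this interval.

Let $\alpha=2\beta_0/a_0\le\Gamma\eta/2000$, and define
$$p(y\mid u,z)=\begin{cases}p_{\mu,\alpha}(y)-\operatorname{sgn}(u)D_0(y)/a_0&\text{on }\mathcal U,\\p_{\mu,0}(y)&\text{elsewhere.}\end{cases}$$
The $D_0$ term changes neither the total mass nor the median, and its modulus is at most $\eta\ell$. On $\mathcal U$ we have $p_{\mu,\alpha}\ge\ell/4$ everywhere and $p_{\mu,\alpha}\ge1/8$ on $[-2,2]$. Also $p\le1/2+\Gamma/4000\le K$. So this defines an instance.

On $\mathcal U$, $\operatorname{cl}(\mu/W)=-\operatorname{sgn}u$. Using $\mathbb E[u\mathbf 1_{\mathcal U}]=0$, we obtain
$$\mathbb E[u\,p(y\mid u,z)]=D-2\alpha a_0\ell\zeta_1-D_0=0.\tag{6}$$

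Let $\bar p(y)=\mathbb Ep(y\mid u,z)$. Then $\bar p\ge\ell/16$ everywhere, and $\bar p\ge P(\mathcal U)\alpha/(2\eta)$ on $[-\eta,\eta]$. Moreover,
$$p(y\mid u,z)\le3e^{|\mu|/2}\ell(y)+\frac\alpha{2\eta}\mathbf 1_{\mathcal U}\mathbf 1\{|y|\le\eta\}.$$
It follows that
$$\mathbb E\int\frac{p(y\mid u,z)^2}{\bar p(y)}\,dy\le C+2\alpha\le C.\tag{7}$$

*Step 2: correlations.* Split the first $s^2$ coordinates into $s$ equal blocks. Let $v$ have one uniformly chosen entry $s^{-1/2}$ in each block. Let $w$ have independent uniform entries $\pm N^{-1/2}$ on the other $N\ge s^2$ coordinates.

Put $P_0=N(0,I_d)\otimes\bar p$ and $G_{v,w}=dP_{v,w}/dP_0-1$, and expand
$$G_{v,w}=\sum_{j,k}a_{jk}(y)H_j(u)H_k(z).$$
Here $a_{00}=0$ by the definition of $\bar p$, and $a_{10}=0$ by (6). By (7), $\sum\|a_{jk}\|_{L^2(\bar p)}^2\le C$. Therefore
$$\langle G_{v,w},G_{\tilde v,\tilde w}\rangle_{P_0}\le\|a_{01}\|_{L^2(\bar p)}^2\langle w,\tilde w\rangle+C\big(\langle v,\tilde v\rangle^2+\langle w,\tilde w\rangle^2\big).\tag{8}$$

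Let $\mathcal A$ be a set of pairs $(v,w)$ with probability at least $1/(16q)$. If $X\ge0$ and $\mathbb Ee^X\le C$, then $P(X>a\mid\mathcal A)\le Cqe^{-a}$. Apply this to $s\langle v,\tilde v\rangle\sim\mathrm{Bin}(s,1/s)$ for fixed $\tilde v$, and to $N\langle w,e\rangle^2/4$ for a fixed unit vector $e$. We get
$$\mathbb E[\langle v,\tilde v\rangle^2\mid\mathcal A]\le\frac{C\log^2q}{s^2},\qquad\mathbb E[\langle w,e\rangle^2\mid\mathcal A]\le\frac{C\log q}N .$$
The second bound also gives $\|\mathbb E[w\mid\mathcal A]\|^2\le C\log q/N$. Averaging (8) over two independent draws from $\mathcal A$ yields
$$\big\|\mathbb E[G_{v,w}\mid\mathcal A]\big\|_{P_0}^2\le\frac{C\log^2q}{s^2}\le\frac1{2m}.\tag{9}$$

*Step 3: the oracle.* Fix a query $\varphi$, with mean $p_0$ under $P_0$ and mean $p$ under $P_{v,w}$. We have $p-p_0=\langle G_{v,w},\varphi-p_0\rangle_{P_0}$ and $\operatorname{Var}_{P_0}\varphi\le p_0(1-p_0)$. By (9) and Cauchy–Schwarz, each of the two sets
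$$\big\{(v,w):\ \pm(p-p_0)>\sqrt{p_0(1-p_0)/(2m)}\big\}$$
has probability below $1/(16q)$. Outside these sets,
$$|p-p_0|^2\le\frac{p(1-p)+|p-p_0|}{2m},$$
so $p_0$ is a valid $\mathrm{VSTAT}(m)$ answer.

Let the oracle answer $p_0$ whenever this is valid, and $p$ otherwise. Fix the algorithm's randomness. With probability at least $7/8$ over $(v,w)$, it receives only the answers of $P_0$ and returns one fixed vector.

If this vector is within distance less than $t/2$ of the parameters of both $(v,w)$ and $(\tilde v,\tilde w)$, then $\langle v,\tilde v\rangle>1/2$. For fixed $\tilde v$, Markov's inequality bounds the probability of this by $2/s$. That is at most $1/8$, because $1\le cs^2/\log^2q$. So the error is at least $t/2$ with average probability at least $3/4$, and some instance attains this average. $\square$

### A.6 Proof of Theorem 3.7

Write $l=\log(1/\eta)$. We use $O(\eta^{-2}l)$ independent batches, each of size $Cs^2\eta^{-8}\log(d/\eta)$. For small $\eta$ their total size is at most $n$.

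Run QAdapter on one batch and keep its $s$ largest coordinates in absolute value. This truncation at most doubles the distance to any $s$-sparse vector. By Theorem 3.3, the result is within $C\eta^{2/3}$ of $\delta^\star$.

We now describe a round that halves the error bound. Its input is an $s$-sparse $\delta_0$ with $\|\delta_0-\delta^\star\|\le t$, where $C_3\eta l\le t\le C\eta^{2/3}$. A small constant $\kappa$ is fixed in Step 3, and $C_3$ is large in terms of $\kappa$. After $O(l)$ rounds the theorem follows.

*Step 1: gradient steps.* The convex set
$$\mathcal C=\{\delta:\ \|\delta-\delta_0\|\le t,\ \|\delta-\delta_0\|_1\le\sqrt{2s}\,t\}$$
contains $\delta^\star$. At each iterate $\delta_k$, use a fresh batch to estimate $P(J_{\delta_k})$ and all entries of $S(\delta_k)$ and $\mathbb E[xx^\top\mathbf 1_{J_{\delta_k}}]$. By Bernstein's inequality, all these estimates in all rounds are accurate to $\eta^4/s$, except with probability $1/(2d)$.

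Soft-threshold the estimate of $S(\delta_k)$ at $\eta^4/s$. The result $\widehat S_k$ has $\|\widehat S_k\|\le2$ and $\|\widehat S_k-S(\delta_k)\|_\infty\le2\eta^4/s$. With $T=\lceil\eta^{-2}\rceil$, let $\delta_{k+1}$ be the projection of $\delta_k-t\widehat S_k/(2\sqrt T)$ onto $\mathcal C$.

Put $h_k=\delta_k-\delta^\star$, so that $\|h_k\|\le2t$ and $\|h_k\|_1^2\le8st^2$. Telescoping $\|h_k\|^2$ gives
$$\frac1T\sum_{k<T}\langle\widehat S_k,h_k\rangle\le\frac{2t}{\sqrt T}.$$
So some index $k$ has $\langle S(\delta_k),h_k\rangle\le3\eta t$. Write $h=h_k$ and $J=J_{\delta_k}$ for this index.

Suppose $\|h\|\ge\kappa t$. Lemma A.6 then gives $\mathbb E[(|x^\top h|-4b_0)\mathbf 1_J]\le-\underline f\kappa^2t^2/16$. Consequently
$$P(J)\ge\frac{\underline f\kappa^2t^2}{64b_0}\ge2\eta,\qquad\mathbb E[|x^\top h|\mid J]\le4b_0 .$$
Let $M=\mathbb E[xx^\top\mid J]$. Splitting at $|x^\top h|=10t\sqrt l$, which is exceeded with probability at most $\eta^{12}$, we get
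$$h^\top Mh\le40b_0t\sqrt l+Ct^2\eta^5\le\kappa^2t^2/8.\tag{10}$$

*Step 2: a small subspace.* Suppose $M$ has $j$ eigenvalues below $1/2$, and let $\Pi$ project onto their eigenspace. Markov's inequality gives $P(\|\Pi x\|^2\le3j/4\mid J)\ge1/3$. Hence
$$\eta/3\le P(\chi_j^2\le3j/4)\le e^{-j/64}.$$
Thus $\operatorname{tr}(I/2-M)_+\le Cl$, where $(\cdot)_+$ is the positive spectral part.

Since $P(J)\ge2\eta$, the ratio estimate $\widehat M$ satisfies $\|\widehat M-M\|_{\max}\le\eta/s$. Solve, to additive accuracy one, the semidefinite program
$$\min\ \operatorname{tr}(I/2-\widetilde M)_+\quad\text{subject to}\quad\widetilde M\succeq0,\quad\|\widetilde M-\widehat M\|_{\max}\le2\eta/s .$$
The matrix $M$ is feasible, and $M+\eta I/(2s)$ is strictly feasible with inverse-polynomial slack. Let $V_k$ be the span of the eigenvectors of $\widetilde M$ with eigenvalue at most $1/4$. Then $\dim V_k\le4\operatorname{tr}(I/2-\widetilde M)_+\le Cl$. By (10),
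$$\operatorname{dist}(h,V_k)^2\le4h^\top\widetilde Mh\le4\Big(\frac{\kappa^2t^2}8+\frac{3\eta}s\|h\|_1^2\Big)\le\kappa^2t^2 .$$

The algorithm performs this computation for every $k<T$. It sets $V_k=\{0\}$ if the estimated band probability is below $\eta$, if no feasible point is found, or if the dimension bound fails. Whether or not $\|h\|\ge\kappa t$, the index from Step 1 has $\operatorname{dist}(h_k,V_k)\le\kappa t$.

*Step 3: selection.* For each $k$, take a grid that forms a $\kappa t$-net of the radius-$2t$ ball in $V_k$. It has $(C/\kappa)^{Cl}=\eta^{-O(1)}$ points. Subtract each point from $\delta_k$ and keep the $s$ largest coordinates. The resulting list $\mathcal H$ has size $\eta^{-O(1)}$. It contains a vector within $4\kappa t$ of $\delta^\star$, and hence within $\eta'=4\kappa t+\eta$ of $\theta^\star$.

Apply Lemma A.3 on a fresh batch, with $\eta'$ in place of $\eta$, $K=\infty$, $L^2=\log(e/\eta')$ and $r=\eta^2$. The selected vector is within $C_4\eta'$ of $\theta^\star$, where $C_4$ does not depend on $\kappa$. Take $\kappa=1/(16C_4)$. The distance to $\delta^\star$ is then at most $C_4\eta'+\eta\le t/2$.

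The selection steps fail with total probability at most $1/(2d)$. Each makes at most $|\mathcal H|^2$ comparisons, and $1/\eta\le n$, so the running time is polynomial. $\square$

### A.7 Proof of Theorem 4.1

In (2), take $v=e_1$ and $w=(0,1,\dots,1)/\sqrt{d-1}$, with $t,\mathcal U,a_0$ from Lemma A.4. Let $\sigma(x)=\sigma_0$ on $\mathcal U$ and $\sigma(x)=1$ elsewhere. Every $\sigma_0\in[1/\Gamma,1]$ gives an instance. Define
$$A(\sigma_0)=\mathbb E\big[u\big(\Phi(\mu/\sigma(x))-\tfrac12\big)\big].$$
Gaussian integration by parts gives $A(1)=t\,\mathbb E\phi(\mu)\in(0,t)$. On $\mathcal U$, the signs of $u$ and $\mu$ are opposite and $\Gamma|\mu|\le3$. Hence
$$A(1/\Gamma)=A(1)-\mathbb E\Big[|u|\mathbf 1_{\mathcal U}\big(\Phi(\Gamma|\mu|)-\Phi(|\mu|)\big)\Big]\le t-a_0\phi(3)(\Gamma-1)\eta<0 .$$
By continuity, we can choose $\sigma_0$ with $A(\sigma_0)=0$.

(a) Almost surely, the empirical pinball loss is differentiable at $\delta=0$, with gradient
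$$\frac1n\sum_ix_i\big(\mathbf 1\{y_i\le0\}-\tfrac12\big).$$
Its mean has no component along $e_1$, because $A(\sigma_0)=0$. So the mean is a multiple of $w$ of norm at most $1/2$, and its entries are at most $1/(2\sqrt n)$ in modulus. The summands have sub-Gaussian entries. Thus the gradient has maximum norm below $C\sqrt{\log d/n}$ with probability at least $1-1/(2d)$.

On this event, zero is the unique minimizer for every $\lambda\ge C\sqrt{\log d/n}$, and its error is $\|\theta^\star\|\ge t$. The reduction in Section A.1 multiplies the mean gradient by $2\tau_0$, so the same argument covers every $\tau$.

(b) Write $y=x^\top\delta^\star+\xi$ with $\xi=\eta z+\epsilon$. The entries of $x\xi$ are sub-exponential, and $\mathbb E[x\xi]=\eta w$. Assumption 3.2 gives $n\ge C\log d$, so Bernstein's inequality yields
$$\Big\|\frac1n\sum_ix_i\xi_i\Big\|_\infty\le C\sqrt{\log d/n}$$
with probability at least $1-1/(4d)$. With the same probability, the Gaussian design satisfies the restricted eigenvalue condition on the support $\{1\}$ with a constant parameter (Wainwright, 2019, Theorem 7.16).

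Under that condition, for any noise vector, the Lasso with $\lambda$ above a constant multiple of the displayed norm satisfies $\|\widehat\delta-\delta^\star\|\le C\lambda$ (Wainwright, 2019, Theorem 7.13). Adding $\|\nu\|=\eta$ completes the proof. $\square$
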